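# Tight Bounds on Linear Programs for General Caching and UFP-Cover Under Resource Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristi and Wiese showed that several cases of general caching and of Unsplittable Flow on a Path Cover (UFP-cover) can be solved at optimal cost in time $n^{(1/\delta)^{O(1)}}$ if the cache may grow, or the demands may shrink, by a fraction $\delta$. We determine, up to an additive constant, the best exponent for linear programs whose feasible region must remain valid when the sizes are slightly perturbed. This model includes dynamic programs that round the sizes and then only add and compare costs.

For general caching with costs equal to sizes, $n^{1/\delta\pm O(1)}$ inequalities are necessary and sufficient. For UFP-cover with costs equal to areas, the answer is $n^{3/\delta\pm O(1)}$. Here the lower bound uses demands in a range that depends only on $\delta$, while the upper bound allows arbitrary costs and demands. The lower bounds are unconditional, and the upper bounds come from algorithms with the same running times. If the $k$-Orthogonal Vectors conjecture holds, the exponent for caching is also optimal among all algorithms, up to an additive constant.

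**Keywords and phrases** General caching, unsplittable flow cover, resource augmentation, extended formulations

## 1 Introduction

In *general caching*, a sequence of page requests must be served with a cache of size $M$. Page $i$ has a size $p_i\in\mathbb N$, and each time it is loaded we pay $w_i$. A page must be in the cache when it is requested, and we want to minimize the total payment.

The problem is closely tied to two problems on a path. Their input is a path with a number $u_e\in\mathbb N$ on each edge, and a set $T$ of tasks. Task $i$ has a subpath $P_i$ from $s_i$ to $t_i$, a size $p_i$ and a cost $w_i$. Let $T_e$ be the set of tasks using $e$, and call $p(S\cap T_e)$ the *load* of $S\subseteq T$ on $e$. In *UFP-cover* we minimize $w(S)$ subject to a load of at least the demand $u_e$ on every edge. In *UFP* we maximize $w(S)$ subject to a load of at most the capacity $u_e$.

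We treat caching in its standard form as an instance of UFP [2, 4, 8]. Each request is an edge, whose capacity is $M$ minus the size of the requested page. Any two consecutive requests for a page give a task on the edges strictly between them. Selecting the task means keeping the page, which saves its cost.

All three problems are NP-hard, and we study them under resource augmentation. A solution is *$\delta$-feasible* if it is feasible for the demands $(1-\delta)u_e$, the capacities $(1+\delta)u_e$, or the cache size $(1+\delta)M$, respectively. Let $OPT_\delta$ be the best value of such a solution.

Cristi and Wiese [8] compute a $\delta$-feasible solution that is at least as good as $OPT$ in time $n^{(1/\delta)^{O(1)}}$. They do so for all three problems in the *bit model* $w_i=p_i$, and for UFP-cover in the *area model* $w_i=|P_i|\,p_i$ when the demands lie in a constant range. We ask how small the exponent can be made.

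### 1.1 Our Contribution

Throughout, $\delta\in(0,1/10]$ is a fixed rational and $n$ is the input length. A term $O(1)$ in an exponent is an absolute constant. Factors in front of a power of $n$ may depend on $\delta$.

Resource augmentation lets an algorithm decide feasibility from rounded sizes, so that the exact sizes matter only through the costs. The following definition captures this. As usual for lower bounds on linear programs (LPs) [6], the objective varies while the feasible region stays fixed.

▶ **Definition 1.** A *perturbation* of an instance multiplies each size by a real factor in $[1-\delta^2,1+\delta^2]$ and recomputes the costs according to the cost model. An LP is a polyhedron with a variable $x_i$ for each task and any number of further variables. It *solves* the instance if, for every perturbation, the optimum of $\sum_i w_ix_i$ over the polyhedron lies between $OPT$ and $OPT_\delta$. Its *size* is its number of inequalities.

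The LP may depend on the unperturbed instance in any way, and it need not be efficiently constructible. A $(\min,+)$-circuit yields an LP of proportional size (Section 5.3), so lower bounds in this model also apply to pure dynamic programs.

We start with the bit model. A task slightly larger than a $\delta$-fraction of the load cannot be ignored, and the position of its endpoint stores about $\log n$ bits. Hence an instance can simulate a machine with about $1/\delta$ registers.

▶ **Theorem 2.** *For infinitely many $n$ there are bit-model instances of general caching, of UFP-cover with uniform demands, and of UFP with uniform capacities that no LP of size less than $n^{1/\delta-5}$ solves.*

One might expect $1/\delta$ to be the right exponent in general, since only $1/\delta$ such tasks fit on an edge. It is not. By slowly scaling up the active tasks, we can make an older task negligible and reuse its share of the load. Scaling down makes it relevant again. This gives the machine a stack and triples the exponent.

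▶ **Theorem 3.** *For infinitely many $n$ there are area-model instances of UFP-cover, with demands within a factor $4^{1/\delta}$ of each other, that no LP of size less than $n^{3/\delta-25}$ solves. For sufficiently small $\delta$, the same holds with exponent $(3-O(1/\log(1/\delta)))/\delta$ for demands in a range $[\delta U,U)$, which is the range used in [8].*

Both leading constants are optimal.

▶ **Theorem 4.** *A $\delta$-feasible solution that is at least as good as $OPT$ can be computed in time*

- *$n^{1/\delta+O(1)}$ for general caching in the bit model, and*
- *$n^{3/\delta+O(1)}$ for UFP-cover and UFP with arbitrary costs, demands and capacities.*

*In the same time one can construct an LP that solves the instance. In the second case, one LP serves all cost vectors.*

Our constructions also have consequences for unrestricted algorithms. The *$k$-Orthogonal Vectors ($k$-OV)* problem asks whether one can pick a vector from each of $k$ sets of $N$ vectors in $\{0,1\}^d$ so that their coordinatewise product is zero. The $k$-OV conjecture excludes time $N^{k-\epsilon}d^{O(1)}$ for all $k\ge2$ and $\epsilon>0$ [22].

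▶ **Corollary 5.** *Consider algorithms that compute a $\delta$-feasible solution at least as good as $OPT$ in time $O(n^\alpha)$, where $\alpha\ge1$.*

1. *Under the $k$-OV conjecture, $\alpha\ge1/\delta-4$ for each problem in Theorem 2.*
2. *Let $k=\lceil1/\delta\rceil-8$ and $\epsilon>0$. Such an algorithm for area-model UFP-cover finds, for infinitely many $r$, a minimum-weight $r$-clique in a complete $r$-partite graph with parts of size $q$ and polynomially bounded integer weights in time $O(q^{(\alpha/(3k)+\epsilon)r})$.*

### 1.2 Other related work

Without augmentation, caching is strongly NP-hard for page sizes $\{1,2,3\}$ [11], and UFP-cover is W[1]-hard in the number of selected tasks [7]. UFP-cover has a quasi-polynomial approximation scheme for quasi-polynomially bounded inputs [17]. UFP has approximation schemes with augmentation [13, 15] and without it [14]. These schemes lose a factor $1+\epsilon$ in the objective. Optimal cost for arbitrary cost functions was left open in [8]. We know of no earlier lower bound on the dependence on $\delta$.

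Lower bounds on LP size go back to Yannakakis [23] and Fiorini et al. [10]; see [12] for parameterized versions and [18] for $(\min,+)$-circuits. Unconditional bounds are attractive here because the weighted clique hypothesis has been refuted [3], and a refutation of ETH has been reported (see [5]). We assume neither.

We borrow several ideas:

- Lemma 6 combines the slack matrix of [10] with a sunflower argument of the kind used for monotone circuits and in [19].
- Comparing three groups of variables by means of a stack follows the reduction from clique to parsing in [1].
- Lemma 12 is a continuous version of the eager q-digest [16, 21].
- The exchange argument in Section 5.1 is that of [8], and the extra pages in Section 3 are from [11].

## 2 A hard polytope and register programs

For $x\in[q]^r$, let $\chi(x)$ be the 0/1 vector with a coordinate $(i,j,a,b)$ for all $i<j$ and $a,b\in[q]$, which equals one if $x_i=a$ and $x_j=b$. Let $CL(r,q)$ be the convex hull of these vectors. We need its extension complexity with the exact exponent.

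▶ **Lemma 6.** *For fixed $r\ge2$, every polyhedron that maps linearly onto $CL(r,q)$ has $\Omega(q^r/\log^rq)$ inequalities.*

**Proof.** Identify $x$ with the set $\{(i,x_i):i\in[r]\}$. For $Y\subseteq[r]\times[q]$, the quantity
$$(|x\cap Y|-1)^2=1-|x\cap Y|+2\tbinom{|x\cap Y|}2$$
is a nonnegative affine function of $\chi(x)$. Suppose the polyhedron has $s$ inequalities, and fix a preimage of each $\chi(x)$. By Farkas' lemma, this function is a nonnegative combination of the $s$ slacks and the constant one, with coefficients depending only on $Y$. Hence the pairs $(x,Y)$ with $|x\cap Y|\ne1$ form a union of $s+1$ rectangles $\mathcal A\times\mathcal B$.

Fix one rectangle and let $Y$ be uniformly random. Call $x\in\mathcal A$ *heavy* if $\Pr[Y\in\mathcal B,\ x\cap Y=\emptyset]>q^{-r}$. Let $m=\lceil2^rr\ln q\rceil$. Suppose that $m$ heavy sets form a sunflower, that is, all their pairwise intersections equal the same kernel.

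If $Y\in\mathcal B$ misses one of these sets, then it misses the kernel, so it meets no petal in exactly one element. The petals are disjoint and nonempty, and each is met exactly once with probability at least $2^{-r}$. The event therefore has probability at most $(1-2^{-r})^m\le q^{-r}$, contradicting heaviness.

The sunflower lemma [9] says that more than $r!\,m^r$ sets of size $r$ contain a sunflower with $m$ petals. Thus
$$\sum_{x\in\mathcal A}\Pr[Y\in\mathcal B,\ x\cap Y=\emptyset]\le r!\,m^r+1 .$$
Since $\sum_x\Pr[x\cap Y=\emptyset]=(q/2)^r$, we get $s+1\ge(q/2)^r/(r!\,m^r+1)$. ◀

A *program of size $N$* works on $K$ registers with values in $\{0,\dots,N-1\}$, all initially zero, and on a stack. It is a fixed sequence of instructions of three kinds.

- An *operation* names two registers and lists at most $N$ tuples $(a,b,a',b')$. It picks a tuple whose entries $a,b$ equal the current values of the two registers, and replaces these values by $a',b'$.
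- A *push* moves the value of register $K$ onto the stack and sets that register to zero.
- A *pop* moves the top of the stack into register $K$.

Pushes and pops are balanced. A *run* is a consistent choice of one tuple for every operation.

▶ **Lemma 7.** *Fix $k,t\ge2$. For every $q\ge2$ there are programs of size $q^{t+1}$, with length independent of $q$, that have*

- *(a) $k+1$ registers and no stack, where we set $r=kt$, or*
- *(b) $k+2$ registers and stack depth $2k$, where we set $r=3kt$.*

*Their runs correspond bijectively to the vectors $x\in[q]^r$. For all $i<j$, the tuple used by some fixed operation determines $(x_i,x_j)$.*

**Proof.** Each of $k$ data registers holds $t$ coordinates of $x$, and a control register holds one coordinate. To *visit* a pair $(i,j)$, copy $x_i$ into the control register. Then perform an operation on the control register and the register holding $x_j$ that changes neither, and clear the control register. These operations have at most $q^{t+1}$ tuples. So do clearing a register, guessing the contents of a cleared register, and copying into a cleared register.

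For (a), guess the data registers and visit all pairs.

For (b), split $x$ into three groups of $kt$ coordinates and use register $K$ as a buffer.

1. Guess the first group, visit its pairs, and push two complete copies of it, one after the other.
2. Guess the second group and visit its pairs. Pop one copy of the first group, visiting all pairs between each popped entry and the data registers. Push the second group.
3. Guess the third group and visit its pairs. Pop the remaining $2k$ entries, visiting pairs as before. ◀

▶ **Definition 8.** An instance with real sizes and integer costs $w^0$ *represents* a program if there are a number $B$ and, for each run $R$, a set $S_R$ with $w^0(S_R)=B$ such that the following hold.

1. For each tuple of each operation, some task lies in $S_R$ exactly when $R$ uses that tuple.
2. Let the sizes be changed so that the costs move by at most $1/2$ in the $\ell_1$-norm. Then every $S_R$ is feasible. Every other $\delta$-feasible set $S$ has $w^0(S)\ge B+1$ for covering, or $w^0(S)\le B-1$ for packing.

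▶ **Lemma 9.** *Suppose an instance represents a program from Lemma 7 and has sizes at least $2/\delta^2$. After its sizes are rounded to integers, every LP that solves it has size $\Omega(q^r/\log^rq)$.*

**Proof.** We consider covering; packing is symmetric. All cost vectors near $w^0$ come from perturbations of the rounded instance. For $c\in\mathbb R^T$ and small $\epsilon>0$, both $OPT$ and $OPT_\delta$ at $w^0+\epsilon c$ equal $B+\epsilon\min_Rc(S_R)$.

Let $F$ be the optimal face of the LP for $w^0$. For small $\epsilon$, the value of the LP at $w^0+\epsilon c$ is $B+\epsilon\min_Fc\cdot x$. As $c$ was arbitrary, $F$ projects onto the convex hull of the incidence vectors of the sets $S_R$. By the first condition of Definition 8, this hull maps linearly onto $CL(r,q)$. The face $F$ needs no more inequalities than the LP, so Lemma 6 applies. ◀

## 3 Task costs proportional to size

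▶ **Lemma 10.** *Let $\delta(K+2)<1$. For each problem in Theorem 2, a program of size $N$ and length $s$ with $K$ registers and no stack is represented by a bit-model instance. It has $O(KsN)$ tasks and edges, and polynomially bounded integer sizes.*

**Proof.** We build a layered digraph whose arcs have *width* one or two. Before and after each operation there is a layer with a vertex $(j,v)$ for each register $j$ and value $v$. A source has arcs to the vertices $(j,0)$ of the first such layer. All vertices of the last such layer have arcs to a sink.

An operation on registers $i,j$ uses two intermediate layers. For each tuple $\gamma=(a,b,a',b')$, they contain vertices $\gamma'$ and $\gamma''$, respectively, with arcs
$$(i,a)\to\gamma',\quad(j,b)\to\gamma',\quad\gamma'\to\gamma'',\quad\gamma''\to(i,a'),\quad\gamma''\to(j,b').$$
The vertices of the other registers are carried through these layers along disjoint paths. The arcs $\gamma'\to\gamma''$ have width two, and all other arcs have width one.

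Place the layers consecutively on a path with $m$ edges. Each arc becomes a task $i$, whose width we denote by $a_i$. Every task contains exactly one *clock edge*, meaning an edge that joins two layers.

Call $S$ a *tiling* if its total width on every edge is $K$. Every run gives a tiling. Conversely, a tiling contains all $K$ source arcs and conserves width at every inner vertex. The only arc leaving $\gamma'$ has width two, so the two registers of an operation enter the same $\gamma'$, and they leave $\gamma''$ on its two arcs. Thus the tilings are exactly the runs.

Let $Z$ be a sufficiently large constant multiple of $m$, and let $Z'=Z+m+1$. Set $p_i=w^0_i=a_i(Z+|P_i|)$. Then
$$w^0(S)=\sum_e\bigl(1+Z\cdot[e\text{ is a clock edge}]\bigr)\,a(S\cap T_e).$$
All tilings have the same cost $B$. Under the changes allowed in Definition 8, $p_i$ stays in $[a_iZ,a_iZ']$.

For UFP-cover, let all demands be $KZ$. Tilings are feasible. Since $(K-1)Z'<(1-\delta)KZ$, a $\delta$-feasible set has width at least $K$ everywhere. It therefore costs at least $B+1$ unless it is a tiling. For UFP, let all capacities be $KZ'$. Since $(K+1)Z>(1+\delta)KZ'$, the symmetric argument applies.

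For caching, create a page for each task and let $M=(K+2)Z'$. Walk along the path. At a vertex, request the pages of the tasks that end there, and then those of the tasks that start there. At an edge, request a fresh page of size $2Z'$.

Keeping the pages of a tiling leaves room for every request. Conversely, consider a cache of size $(1+\delta)M$. The pages kept during a request for a fresh page have total size at most $(K+\delta(K+2))Z'+1<(K+1)Z$. So their width is at most $K$, and we conclude as for UFP. ◀

**Proof of Theorem 2.** Use Lemma 7(a) with $k=t=\lceil1/\delta\rceil-4$, so that $\delta(K+2)<1$. The instance has length $n=O(q^{t+1}\log q)$. Since $kt/(t+1)>k-1$, Lemma 9 gives a size of at least $n^{k-1}\ge n^{1/\delta-5}$ for large $q$. ◀

## 4 Task costs proportional to area

A stack entry will be a long task that is too small to be noticed along most of its path. An augmented solution might omit such a task, or use extra copies of it to cover other demand. We prevent both by choosing the lengths so that area at small scales is far more expensive than area at large scales.

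▶ **Lemma 11.** *Fix $K$, a stack depth $D$, a program length, and an integer $g\ge1$ with $\delta(K+g+4)<1$. Every such program of size $N$ is represented by an area-model instance of UFP-cover with $O(N)$ tasks and edges. Its sizes and demands are polynomially bounded, its sizes are at least $N$, and its demands are within a factor $\frac{K+g+3}{K}(1+1/g)^D$ of each other.*

**Proof.** Let $\kappa=K+g+4$, and define the integers $U_j=\kappa g^D(1+1/g)^j$ for $0\le j\le D$.

*Gates and wires.* We translate the program into a sequence of *gates*. A *wire* is opened by one gate, is closed by a later gate, and carries a value. It has an integer *unit*, and a *width* that equals its unit unless stated otherwise. A gate has *labels*, each of which accepts certain values on the incident wires. Between instructions, every register has one open wire. Its unit is $U_j$, where $j$ is the current stack height.

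- The first gate opens the $K$ register wires. It has one label, which accepts zero. The last gate closes the register wires. It has one label, which accepts all values.
- An operation at unit $A$ uses two gates, both labelled by its tuples. The first closes the two register wires and opens a wire of unit $A$ and width $2A$ that carries the tuple. The second closes this wire and opens two register wires. A label accepts the values prescribed by its tuple.
- A *round* changes the unit by one. It has one gate per register, which closes the register's wire and opens a wire of the new unit. The labels are the values, and each accepts itself on both wires.
- At a push, the wire of register $K$ stays open but is *suspended*. A gate with one label opens a new wire for register $K$ with value zero. Rounds then raise the unit from $U_j$ to $U_{j+1}$.
- At a pop, rounds lower the unit from $U_{j+1}$ to $U_j$. A gate with one label, accepting all values, then closes the wire of register $K$. The most recently suspended wire takes its place.

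For every wire there is a gap between consecutive gates in which it is open and no open wire has a larger unit. If the wire was opened in a lowering round, take the end of that round. Otherwise take the gap right after it was opened.

In this gap insert two consecutive gates, labelled by the wire's values. They cut a wire of width $a$ into three wires of the same unit, with widths $a,2a,a$, and they pass the value on unchanged. We do this once for every original wire.

*Path and tasks.* Each gate becomes a group of consecutive vertices, one per label. Let $n_0=O(N)$ be the total number of labels. Consecutive gates are joined by subpaths called *separators*. The unit of a separator is the largest unit of a wire that is open there. A separator of unit $A$ has $n_0C^{U_D-A+1}$ edges, where $C$ is a large integer independent of $N$.

For each wire and each pair of labels of its two gates that accept a common value on it, create a task between the two labels. Let $a_i$ be the width of the wire of task $i$. Every wire has an inserted gate at one end, and hence has at most $N$ tasks.

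On a separator, let $d_e$ be the total width of the open wires. Within a gate, let $d_e$ be the smaller of the values on the two adjacent separators. On a separator of unit $A$,
$$KU_0\le d_e\le(K+g+3)A. \tag{1}$$
Indeed, the registers contribute at most $KA$, and a doubled middle part adds at most $2A$. The suspended wires have distinct units $U_j\le A$, whose sum is at most $(g+1)A$.

A wire incident to a gate has unit at least $A-1$, where $A\ge\kappa$ is the unit of either adjacent separator. So (1) implies
$$d_e\le\kappa a\quad\text{if $e$ lies within a gate with an incident wire of width $a$.}\tag{2}$$

*Sizes and demands.* Number the vertices from left to right. Let $y_i$ be the number of separator edges of $P_i$, so that $y_i\le|P_i|\le(1+1/C)y_i$. Let $c_i$ be $t_i$ times the number of wires opened by the gate containing $t_i$, minus $s_i$ times the number of wires closed by the gate containing $s_i$. Choose a polynomially bounded multiple $Z$ of $C$ with $Z>\sum_i|c_i|+2N$, and set
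$$w_i^0=Za_iy_i+c_i,\qquad p_i=w_i^0/|P_i|,\qquad u_e=(1-2/C)Zd_e .$$
Under the changes allowed in Definition 8, $p_i/(Za_i)$ stays in $[1-2/C,1+2/C]$. Since $\delta<1/\kappa$, for large $C$ every $\delta$-feasible set $S$ satisfies
$$a(S\cap T_e)>(1-1/\kappa)d_e\quad\text{for all }e.\tag{3}$$

A run $R$ determines a label for each gate, and hence a set $S_R$ with one task per wire. Its width is exactly $d_e$ on separators and at least $d_e$ elsewhere, so it is feasible. Moreover, $c(S_R)=0$. Its cost is therefore $B=Z\sum d_e$, where the sum is over all separator edges. The first condition of Definition 8 holds for the tasks that leave the first gate of an operation.

Now let $S$ be $\delta$-feasible with $w^0(S)\le B$. We show that $S$ comes from a run. By the choice of $Z$,
$$\sum_{\text{separator edges }e}\bigl(a(S\cap T_e)-d_e\bigr)\le0.\tag{4}$$
Call a separator *exact* if $a(S\cap T_e)=d_e$ on it.

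*If all separators of unit at most $A$ are exact, then $S$ has exactly one task on every wire of unit at most $A$.* Take an original wire of unit at most $A$. Let $z_1,z_2,z_3$ count the selected tasks on its three parts. The three separators adjacent to its inserted gates have the same unit as the wire, so they are exact. Comparing them gives $z_1=2z_2-1=z_3$, so all three numbers are positive. Each part crosses one of these exact separators, on which every open wire has unit at most $A$ and hence has a selected task. This forces $z_1=z_2=z_3=1$.

*All separators are exact.* Otherwise, let $A$ be the smallest unit of an inexact separator. Each wire of smaller unit has exactly one selected task. So on every separator of unit $A$, the difference $a(S\cap T_e)-d_e$ is a multiple of $A$. It exceeds $-A$ by (1) and (3). Hence it is nonnegative on all these separators and positive on one of them.

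Separators of larger unit are shorter by a factor of at least $C$. If $C$ exceeds the sum of the values $d_e$, taken once per separator, their deficits cannot offset this surplus. This contradicts (4).

*The selected tasks agree at every gate.* We now know that $S$ has one task per wire and that $c(S)\le0$. Consider a task $i\in S$ that ends in some gate and a task $j\in S$ that starts in the same gate. If $t_i<s_j$, an edge between these vertices is used by neither task.

If the gate closes one wire and opens one wire, the width of $S$ on this edge falls short of $d_e$ by the smaller of their widths. At a gate of an operation, it falls short by at least the current unit. Both cases contradict (2) and (3), so $t_i\ge s_j$.

By definition, $c(S)$ is the sum of $t_i-s_j$ over all such pairs. Hence all these differences vanish. Gates that only open or only close wires have a single label. So the tasks of $S$ meet in one label of each gate, and these labels describe a run. ◀

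**Proof of Theorem 3.** Use Lemma 7(b) with $k=\lceil1/\delta\rceil-g-7$ and $t=3k$. Then Lemma 11 applies with $K=k+2$ and $D=2k$. We have $n=O(q^{t+1}\log q)$ and $3kt/(t+1)>3k-1$, so Lemma 9 gives a size of at least $n^{3k-1}$ for large $q$.

For $g=1$, the exponent is at least $3/\delta-25$, and the ratio of the demands is at most $2\cdot4^k\le4^{1/\delta}$. For $g=\lceil4/(\delta\ln(1/\delta))\rceil$ and small $\delta$, the ratio is at most $3e^{2k/g}\le3\delta^{-1/2}<1/\delta$. This gives the second statement. ◀

**Proof of Corollary 5.** For the first part, let $k=\lceil1/\delta\rceil-4$. A program guesses one vector per data register. For each coordinate, it computes the product of the $k$ bits in the control register and requires the result to be zero. It has size $O(N)$ and length $O(kd)$. Run the algorithm, within its time bound, on the instance from Lemma 10. It returns a tiling exactly when a run exists. Hence the conjecture implies $\alpha\ge k$.

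For the second part, use Lemma 7(b) with large $t$, and Lemma 11 with $g=1$. Add to the task of each visiting tuple the weight of the visited edge, scaled by a common inverse polynomial. Round the sizes with still finer inverse-polynomial precision, and scale the sizes and demands to integers. The algorithm then returns a run that describes a minimum-weight clique, in time $q^{(t+1)\alpha}\log^{O(\alpha)}q$. Here $r=3kt$. ◀

## 5 Matching upper bounds

Let $\sigma=1$ for packing and $\sigma=-1$ for covering. We minimize $-\sigma w(S)$ subject to $\sigma p(S\cap T_e)\le b_e$. For caching, $b_e=u_e+\delta M$. Otherwise, $b_e=\sigma u_e+\delta\max\{u_e,1\}$. Since loads are integers, these constraints express $\delta$-feasibility. We also write $OPT$ for a fixed optimal set of tasks.

Split the vertices so that each is an endpoint of at most one task, placing ends before starts. Pad the path to $2^h$ vertices, where $h=\log_2n+O(1)$. New edges get demand zero, capacity $p(T)$, or, for caching, capacity $M$.

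Let $\eta=\delta^2/C_0$ for a large absolute constant $C_0$. We assume that $n$ is large in terms of $\delta$, since smaller instances can be solved by enumeration. In this section $O(\cdot)$ hides absolute constants, and $O_\delta(\cdot)$ may depend on $\delta$.

### Describing positions with few bits

A *block* is a dyadic interval of vertices. The blocks form a binary tree of height $h$, and we regard each tree edge as a segment of length one. An edge of the path is *inside* a set of vertices if both its endpoints belong to the set.

Consider a list of *tokens*, each with a vertex $x_j$ as its *position* and with a *mass* $m_j\ge0$. To *park* them with a parameter $\gamma>0$, process them in order. Token $j$ walks from the root towards $x_j$ and skips the part already claimed. It then claims a further length $m_j/\gamma$, stopping early if it reaches the leaf. Its block $Q_j$ is the first block on this path at or below its stopping point.

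▶ **Lemma 12.**

- *(a) The block $Q_j$ depends only on the first $j$ tokens, and it does not shrink when $\gamma$ grows.*
- *(b) For each edge $e$, the tokens with $e$ inside $Q_j$ have total mass at most $\gamma h$.*
- *(c) Let $V$ be an interval of vertices, and let $m(V)$ be the mass of the tokens with position in $V$. Any $l$ blocks $Q_j$ that meet $V$ span, together with the root, a subtree with at most $m(V)/\gamma+2h+l$ edges.*

**Proof.** The stopping depths satisfy
$$z_j=\min\Bigl\{h,\ m_j/\gamma+\max_{i<j}\min\{z_i,\operatorname{lca}(i,j)\}\Bigr\}.$$
Here $\operatorname{lca}(i,j)$ is the depth of the smallest block containing $x_i$ and $x_j$, and the empty maximum is zero. This gives (a).

The tokens in (b) did not reach a leaf. They claimed disjoint segments of lengths $m_j/\gamma$ on the path from the root to the smallest block containing $e$.

For (c), at most $2h$ tree edges lead to blocks that meet $V$ without being contained in $V$. Consider any other edge of the subtree. Either it is the last edge towards one of the $l$ blocks, or it is completely claimed by tokens with position in $V$. ◀

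### The algorithm

Let $L=\lceil\log^4h\rceil$, and let $H\ge2h$ be a parameter. A *frame* is a set of at most $L$ vertices, each of which is an end of a block in a common rooted subtree with at most $H$ edges. Adding one arbitrary vertex to a frame costs at most $h$ tree edges.

There are at most $2^Hh^{O(L)}=2^Hn^{o(1)}$ frames. To see this, describe each block by an earlier block from whose root path it branches off, the branching depth, its own depth, and the new left or right steps. There are at most $H$ such steps in total.

A function on the edges is *simple* on a frame if it changes value only at vertices of the frame, and its values lie in $2^t\{-h^7,\dots,h^7\}$ for some integer $|t|\le n$. Each frame has $n^{O(1)}$ simple functions, with an absolute exponent.

A *box* consists of all tasks whose start, end and size lie in three given ranges. A *class* is a union of at most five boxes. A *bound* is a function
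$$b\cdot\mathbf 1_J+(\text{load of a box})\cdot\mathbf 1_{J'}+(\text{simple function}),$$
where $J$ and $J'$ are subpaths. An *item* is a pair $(\mathcal C,f)$ of a class and a bound. A *witness* for it is a subset of $\mathcal C$ whose load, multiplied by $\sigma$, is at most $f$ on every edge.

We start from the following items.

- The item $(\emptyset,0)$.
- For $\sigma=1$, each box together with its own load. The witness is the whole box.
- *Knapsack items.* Take a box whose start range lies to the left of its end range. Let $J$ join the outer ends of these ranges if $\sigma=1$, and their inner ends if $\sigma=-1$. Take $\epsilon=2^t$ and $v\in\epsilon\{-h^7,\dots,h^7\}$ with $\sigma v\ge0$. Ignore tasks larger than $h^7\epsilon$, and round each $\sigma p_i$ up to a multiple of $\epsilon/n$. A knapsack table finds the best subset of the box with rounded sum at most $v$, if there is one. This subset is a witness for the box with the bound $v\mathbf 1_J$.

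In the analysis, a *bundle* is a subset $S$ of such a box with $p(S)\le h^6\epsilon$. Its *value* $v$ is the least multiple of $\epsilon$ that is at least $\sigma p(S)+\epsilon$, replaced by zero if $\sigma v<0$. Then $|v-\sigma p(S)|\le2\epsilon$, and the witness of the corresponding knapsack item is at least as good as $S$.

There is one rule. From $(\mathcal C_1,f_1)$ and $(\mathcal C_2,f_2)$ we derive $(\mathcal C,f)$ if

- $\mathcal C_1$ and $\mathcal C_2$ are disjoint subsets of $\mathcal C$,
- $f_1+f_2\le f$, and
- the three simple parts are simple on a common frame.

The new witness is the union of the two old ones. We apply all instances of the rule in $n^{O(1)}$ passes and keep the best witness of each item. We output the best witness of an item whose bound is at most $b$.

This takes time $2^Hn^{O(1)}$, and the output is $\delta$-feasible. It remains to exhibit a derivation of polynomial depth whose initial items account for a solution at least as good as $OPT$.

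### 5.1 General caching

We show that $H=h/\delta+O(h)$ suffices whenever $p_i/2\le w_i\le2p_i$ for all $i$.

*A structured solution.* Call a task *small* if $p_i\le\eta M$, and *large* otherwise. Scan the vertices from left to right and cut them into *pieces*. Close a piece as soon as the small tasks outside $OPT$ that lie within it have total size at least $\eta M$. This total is then at most $2\eta M$. Small tasks within a piece are *local*.

Among the edges between pieces, every $\lceil4/\eta\rceil$-th is a *barrier*. Obtain $S'$ from $OPT$ by adding all local tasks and removing all small tasks that use a barrier. Per barrier we gain at least $2M$ and lose at most $2M$. So $w(S')\ge w(OPT)$, and the load of $S'$ is at most $u_e+2\eta M$.

Between two consecutive barriers, the small nonlocal tasks of $S'$ have total size $O(M/\eta)$, since each uses an edge between pieces. Divide them by start vertex into $O(\eta^{-2})$ consecutive groups, each of size at most $2\eta M$ and with all its starts in one piece. Do the same by end vertex.

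Each nonempty intersection of a start group and an end group is a bundle. Its box consists of the small tasks with endpoints in the ranges spanned by the two groups, and so contains no local task. Each large task of $S'$ is a bundle with a singleton box.

Choose $\epsilon$ within a factor two of $\eta^5M$, and let $\psi_j=v_j\mathbf 1_{J_j}$ be the bounds of the bundles. An edge is inside at most one start range and one end range, and it belongs to $O(\eta^{-4})$ paths $J_j$. Hence
$$\sum_j\psi_j(e)\le(1+O(\eta))M,\qquad(\text{local load on }e)+\sum_j\psi_j(e)\le u_e+O(\eta)M.\tag{5}$$

*The derivation.* Process the bundles, and the box of local tasks of each piece, in order of their left ends. The left end of a local box is the first vertex of its piece. In a tie, the local box comes first and bundles are ordered by their right ends.

Each bundle has a token of mass $v_j\ge\epsilon$ at the right end of $J_j$. Park these tokens in processing order with $\gamma=(\delta-\delta^2)M/h$. Let $y_j$ be the right end of $Q_j$.

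After an object with left end $x$, we use the following bound. To the left of $x$ it equals $b$. To the right of $x$ it equals the load of the current local box plus
$$\sum_{j\text{ processed}}v_j\cdot[e\text{ lies to the left of }y_j].$$
The class consists of five boxes:

- the large tasks that start no later than the last processed large task;
- the small tasks that start in earlier pieces;
- the current local box;
- two boxes for the lexicographic prefix processed so far, among the small tasks that start in the current piece and leave it.

This class is disjoint from all later boxes.

Let the next object have left end $x'$. Between $x$ and $x'$, the old bound is at most $u_e+O(\eta)M+\gamma h\le b_e$, by (5) and Lemma 12(b). Elsewhere, the required inequality between the bounds is immediate. A final step with $(\emptyset,0)$, and with $x'$ the last vertex, reaches the bound $b$.

It remains to check the frames. Only tokens with $y_j>x$ matter. Those with position to the right of $x$ have mass at most $(1+O(\eta))M$ by (5). The others have mass at most $\gamma h$ by Lemma 12(b). So there are $O_\delta(1)$ of them. By Lemma 12(c), their blocks span a subtree with
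$$(1+O(\eta))M/\gamma+O(h)=h/\delta+O(h)$$
edges. The step involves only $O(1)$ further vertices, and all values of the simple parts are multiples of $\epsilon$ of size $O(M)$. Thus the rule applies.

### 5.2 Arbitrary costs and demands

We show that $H=3h/\delta+O(h)$ always suffices. Let $\lambda(e)$ be the load of $OPT$, and let $\Lambda_\ell=(1+\eta)^\ell$. Edge $e$ has *level* $\ell$ if $\Lambda_\ell\le\max\{\lambda(e),1\}<\Lambda_{\ell+1}$. In that case
$$\sigma\lambda(e)+\delta\Lambda_\ell\le b_e.\tag{6}$$

*Cells.* We decompose the path recursively into cells $(V,\ell)$, where $V$ is an interval of vertices. Edges inside $V$ have level at least $\ell$, and edges leaving $V$ have level at most $\ell$. The root is the whole path with $\ell=0$, and single vertices are leaves.

If no edge inside $V$ has level $\ell$, the only child is $(V,\ell+1)$. Otherwise we *split* at such an edge $e$ into $(V_L,\ell)$ and $(V_R,\ell)$. We specify $e$ below, in a way that gives $O(h)$ splits per level on each branch.

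*Bundles.* At a split, let $S_e$ be the set of tasks of $OPT$ that lie within $V$ and use $e$. Let $\tau=\Lambda_\ell/h^2$. Sort $S_e$ by start vertex, and greedily form maximal groups. Each group must be a single task, or have size at most $\tau$ plus $\eta$ times the total size of the earlier groups.

Every two groups multiply the sum of $\tau/\eta$ and the size processed so far by at least $1+\eta$. So there are $O_\delta(\log h)$ groups. Group by end vertex in the same way, starting from the right.

The nonempty intersections of a start group and an end group are the bundles, with boxes given by the ranges of the two groups. There are at most $\beta=O_\delta(\log^2h)$ of them. Number them lexicographically by their ranges. Let $\epsilon_\ell$ be the power of two in $(\Lambda_\ell/(2h^3),\Lambda_\ell/h^3]$, and let $\psi_j=v_j\mathbf 1_{J_j}$ be the bounds of the bundles for $\epsilon=\epsilon_\ell$. For every edge $f$,
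$$\Bigl|\sum_j\psi_j(f)-\sigma p(S_e\cap T_f)\Bigr|\le\eta\,p(S_e\cap T_f)+2\tau.\tag{7}$$
Indeed, only a group with $f$ inside its range is miscounted. Such a group is not a single task, and all earlier groups use $f$. Rounding the values adds at most $2\beta\epsilon_\ell\le\tau$.

Along a branch down to level $\ell$, the terms $2\tau$ sum to $O_\delta(\Lambda_\ell/h)\le\eta\Lambda_\ell$.

*Tokens.* Each bundle has a start token and an end token, both of mass $|v_j|$, positioned at the two ends of $J_j$. Inside $V_L$, the function $\psi_j$ is a single step at the start token. Inside $V_R$, it is a single step at the end token. Moving a token in one of the two directions can only increase its step function. We call this direction *safe*.

The *list* of a cell contains, for each split above it in top-down order, the tokens on the cell's side of that split. Within one split, start tokens are listed by decreasing $j$ and end tokens by increasing $j$. The list of $(V,\ell)$ is parked with $\gamma_\ell=(\delta-\delta^2)\Lambda_\ell/h$.

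Besides its fixed position, a token has a *location*, which is initially the safe end of its block. When the level increases, the tokens located in $V$ move to the safe ends of their new blocks, and all other tokens stay. By Lemma 12(a), tokens move only in the safe direction and are always located in their current blocks.

If a listed token has its position in $V$, then its path $J_j$ contains an edge leaving $V$. Summing (7) over the splits above the cell, for the at most two such edges, gives
$$m(V)\le(2+O(\eta))\Lambda_\ell.\tag{8}$$
Also by (7), the bundles of one split at level $\ell$ satisfy $\sum_j|v_j|\le(1+O(\eta))\Lambda_\ell$.

*Choosing the splits.* We proceed in phases of at most three splits. Let $y$ be a median location of the tokens that were created at level $\ell$ and are located in $V$, or any vertex of $V$ if there are none. Split at the median edge of level $\ell$, and at the nearest edge of level $\ell$ on each side of $y$.

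A resulting cell that still has an edge of level $\ell$ has at most half of these edges. It also lies strictly on one side of $y$, so it has at most half of these tokens, plus at most $3\beta$ new ones. Thus a branch has $O(h)$ splits per level, and at most $9\beta$ tokens of any one level are located in any cell.

*Items of cells.* Let $\Delta=\lceil2\log_{1+\eta}h\rceil$. In a cell of level $\ell$, tokens created at level at most $\ell-\Delta$ are *retired*. Their total mass is $O_\delta(\Lambda_\ell/h)$. Let $\theta_\ell$ be $\eta\Lambda_\ell$ rounded up to a multiple of $\epsilon_\ell$.

On the edges inside $V$, let $G$ be $\theta_\ell$ plus the step functions of all unretired listed tokens, taken at their locations. Then $G$ has at most $9\beta\Delta=O_\delta(\log^3h)$ steps. Its values are multiples of $\epsilon_{\ell-\Delta}\ge\Lambda_\ell/(4h^5)$ and have absolute value $O_\delta(h\Lambda_\ell)$. So $G$ and the functions below have the values required of simple functions.

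The item of the cell has as its class all tasks within $V$. Its bound is $b-G$ inside $V$ and zero elsewhere. For a leaf this is $(\emptyset,0)$, and for the root the bound is at most $b$. We derive these items bottom-up.

*Increasing the level.* The function $G$ does not decrease, because all moves are safe and $\theta_{\ell+1}-\theta_\ell\ge\eta^2\Lambda_\ell-\epsilon_\ell$ exceeds the mass of the newly retired tokens. The new blocks are ancestors of the old ones. By (8) and Lemma 12(c), all relevant old and new locations therefore lie in one frame. So the parent's item follows from the child's item and $(\emptyset,0)$.

*Splitting.* Every task of $OPT$ that uses $e$ belongs to a bundle of this split or of a split above it. By (7), Lemma 12(b) and (6),
$$G(e)+\sum_jv_j\le\sigma\lambda(e)+O(\eta)\Lambda_\ell+\gamma_\ell h\le b_e.\tag{9}$$

Let $\tilde\psi_j\ge\psi_j$ be the function obtained by moving the two steps of $\psi_j$ to the locations of its tokens, separately inside $V_L$ and inside $V_R$. It equals $v_j$ on $e$, and zero on all edges not inside $V$. Define
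$$f_j=\begin{cases}b-G-\sum_{i>j}\tilde\psi_i&\text{inside }V_L,\\[2pt] \sum_{i\le j}\tilde\psi_i&\text{elsewhere.}\end{cases}$$
Let $\mathcal C_j$ consist of the tasks within $V_L$, together with the lexicographic prefix, up to box $j$, of the tasks within $V$ that use $e$. This is a union of three boxes.

The item $(\mathcal C_0,f_0)$ is that of the left child. Since $f_j-f_{j-1}=\tilde\psi_j\ge\psi_j$, the item $(\mathcal C_j,f_j)$ follows from its predecessor and the knapsack item of bundle $j$. By (9), the last of these items and the item of the right child give the item of the parent.

We must check the frames. Apart from $O(1)$ vertices, step $j$ involves the unretired old tokens located in $V$, the start tokens with $i>j$, and the end tokens with $i<j$. Thus every other bundle contributes only one of its two tokens. The final step involves the old tokens and all end tokens.

By our choice of order, the lists of $V_L$ and $V_R$ can be truncated after exactly these new tokens without changing their blocks. Apply Lemma 12(c) to both truncated lists. The old tokens contribute mass $(2+O(\eta))\Lambda_\ell$ by (8), and the new ones contribute $(1+O(\eta))\Lambda_\ell$. The subtree therefore has
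$$(3+O(\eta))\Lambda_\ell/\gamma_\ell+O(h)=3h/\delta+O(h)$$
edges, as required.

There are $O_\delta(n)$ levels, so the derivation has polynomial depth. Its bundles partition $OPT$.

### 5.3 Linear programs

**Proof of Theorem 4.** The running times follow from Sections 5.1 and 5.2.

The algorithm only adds and compares costs, and which items are derivable does not depend on the costs. It is therefore a $(\min,+)$-circuit with inputs $-\sigma w_i$ and $0$.

We turn the circuit into an LP in the standard way [20]. Send one unit of flow backwards from the output. A minimum gate divides its flow among its inputs. An addition gate sends its entire flow to each of its inputs. Let $x_i$ be the flow that reaches input $i$. By induction over the gates, the minimum of $-\sigma\sum_iw_ix_i$ equals the value of the circuit. The only inequalities are the nonnegativity constraints of the flow.

To handle perturbations, build the circuit for the unperturbed sizes, with augmentation $\delta-3\delta^2$. Divide the demands by $1+\delta^2$ and round them up, or divide the capacities or the cache size by $1-\delta^2$ and round them down.

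Every solution that is feasible for some perturbation is feasible for this instance. Every witness that the circuit can output is $\delta$-feasible for all perturbations. For caching, the perturbed costs lie in $[p_i/2,2p_i]$, as Section 5.1 requires. Finally, $1/(\delta-3\delta^2)=1/\delta+O(1)$. ◀

## 6 Conclusion and open problems

For LPs in the sense of Definition 1, optimal cost under resource augmentation has exponent $1/\delta\pm O(1)$ for caching in the bit model, and $3/\delta\pm O(1)$ for UFP-cover in the area model or with arbitrary costs. For UFP-cover in the bit model, and for caching with arbitrary costs, our results only place the leading constant between one and three. The stack construction does not transfer directly to the bit model, where a long task costs no more than a short one of the same size.

Theorem 3 does not bound algorithms outside the LP model. Minimum-weight cliques can be found polynomially faster than by enumeration [3], so Corollary 5 leaves room for an algebraic algorithm with a leading constant below three. Whether such an algorithm exists remains open.
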